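# A Short Proof for Approximate Function Evaluation via Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A known function $f$ with $L$-Lipschitz gradient is to be evaluated at an unknown point $\mu\in\mathbb R^n$ whose coordinates are observed one at a time with noise. Baharav, Cheng, Pilanci and Tse (2022) showed that an adaptive algorithm reaches accuracy $\varepsilon$ with probability $1-\delta$ after $O(\|\nabla f(\mu)\|_1^2\varepsilon^{-2}\log(1/\delta)+n^2L\varepsilon^{-1}\log(n/\delta))$ observations. We give a short proof of this theorem for their algorithm, with its parameters unchanged. One sum of squares controls both the error and the sample complexity, and one application of Markov's inequality bounds it. The same proof gives a bound in expectation, and a two-batch algorithm with no $\log n$ factor.

## 1 Introduction

When the means of $n$ noisy sources matter only through a smooth function $f(\mu)$, the sources should not be sampled equally often. To first order, the best allocation samples coordinate $i$ in proportion to $|\nabla_i f(\mu)|$. These weights depend on the unknown point, so they have to be learned. Baharav et al. (2022) gave an algorithm that learns them, and their main theorem bounds the extra cost by a term of order $1/\varepsilon$.

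Their proof is organized around the true gradient. It shows that confidence intervals cover this gradient in every round, that arms with large derivatives receive nearly optimal frequencies, and that the other arms are served by uniform sampling.

In this paper we show that these steps can be skipped. We linearize $f$ using the gradient at the algorithm's own estimate of $\mu$. The stopping rule then bounds the variance of the linear term on every run, whether or not any confidence interval is valid. What remains is a sum of squared errors, and we only have to add up their variances. The proof needs no union bound and no division of the arms into cases.

### 1.1 Outline

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the algorithm and the theorem, and compares the two proofs. Section 5 gives further consequences of the argument, and Section 6 concludes. The complete proof of the theorem is in Appendix A, and the extensions are proved in Appendix B.

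## 2 Related work

The problem, Algorithm 1 and Theorem 1 are due to Baharav et al. (2022). Their Appendix B is the only earlier proof that we know of. We keep two elementary steps from it: the Lipschitz bound on the variation of the gradient over a box, and the summation of doubling budgets. Both are proved again below.

### 2.1 Pilot samples and Neyman allocation

For linear $f$ the optimal allocation goes back to Neyman (1934), and Carpentier et al. (2015) learn it with a bandit algorithm when the variances are unknown. Using a pilot sample to size a second sample is the idea of Stein (1945). Two-stage designs for linear functions of several means are studied by Aoshima and Mukhopadhyay (2002), Hahn et al. (2011) and Zhao (2023). The algorithm of Section 5.1 follows this pattern, with the pilot estimating a gradient in place of variances.

### 2.2 Tools from functional estimation

Expanding a smooth functional around a preliminary estimate computed from separate data is a classical device; see Koltchinskii and Li (2023) for a recent treatment. Our Lemma 1 is also standard. It is the convexity argument behind the triangle inequality for Orlicz norms (Vershynin, 2018, Section 2.7). Our contribution is to combine these two tools so that the analysis of the adaptive algorithm reduces to one random variable.

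## 3 Problem Formulation

Let $f:\mathbb R^n\to\mathbb R$ be known and differentiable, with $\|\nabla f(x)-\nabla f(y)\|_2\le L\|x-y\|_2$ for a known $L>0$. Pulling arm $i\in[n]$ returns $\mu_i$ plus an independent standard normal variable. Given $\varepsilon>0$ and $\delta\in(0,1)$, the goal is to output $\tilde\mu$ with $|f(\tilde\mu)-f(\mu)|\le\varepsilon$ with probability at least $1-\delta$, using a small number $N$ of pulls. We write

$$H=\|\nabla f(\mu)\|_1,\qquad t=\log(6/\delta).$$

## 4 Adaptive Sampling Scheme

The algorithm explores uniformly with doubling budgets. After each round it proposes an allocation, and it draws a final batch from the first allocation that passes a variance test.

> **Algorithm 1** (Baharav et al., 2022).
> Set $B_0=17Ln^2\varepsilon^{-1}\log(12n/\delta)$. For $r=1,2,\dots$:
>
> 1. Set $B_r=2^rB_0$ and pull each arm $\lceil B_r/n\rceil$ times. Let $m_r$ be the number of pulls per arm so far, and $\hat\mu^{(r)}$ the vector of sample means.
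> 2. Set $C_r=\sqrt{2\log(12nr^2/\delta)/m_r}$. Let $\ell_i$ and $u_i$ be the minimum and maximum of $|\nabla_i f|$ over the box $\{y:\|y-\hat\mu^{(r)}\|_\infty\le C_r\}$.
> 3. Set $\alpha_i=\ell_i/\sum_j\ell_j$ and $T_i=\lceil(\alpha_i+1/n)B_r\rceil$.
> 4. If $\sum_i u_i^2/T_i\le\varepsilon^2/(16t)$, pull each arm $i$ a further $T_i$ times, let $\tilde\mu$ be the means of these new samples, and return $f(\tilde\mu)$.

If every $\ell_i$ is zero, $\alpha$ may be any probability vector. As in the original proof (Baharav et al., 2022, Appendix B.2), we take $B_0\ge n$ in order to absorb rounding. Some such convention is necessary, because every arm is pulled at least once however small $L$ and $H$ are. Without it, our proof gives the same result with $(R+1)n$ additional pulls, where $R$ is the last round.

**Theorem 1** (Baharav et al., 2022, Theorem 1). *With probability at least $1-\delta$, Algorithm 1 stops, satisfies $|f(\tilde\mu)-f(\mu)|\le\varepsilon$, and makes at most*

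$$N^*=640\left(\frac{\|\nabla f(\mu)\|_1^2\log(6/\delta)}{\varepsilon^2}+\frac{n^2L\log(12n/\delta)}{\varepsilon}\right)$$

*pulls.*

This is the original big-O bound with an explicit constant, which we have not optimized.

We outline the proof here and give it in full in Appendix A. Let $a=\nabla f(\hat\mu^{(R)})$ be the gradient at the last exploration estimate, let $z=\tilde\mu-\mu$, and define

$$Q=\frac{(a^\top z)^2}{\varepsilon}+2L\|z\|_2^2+L\sum_{r\ge1}\|\hat\mu^{(r)}-\mu\|_2^2. \tag{1}$$

Each of the three terms is a sum of squares of variables whose variances add up to at most $\varepsilon/(16t)$. It follows that $Q\le\varepsilon$ with probability at least $1-\delta$. The rest is deterministic. The error is at most $(\varepsilon+Q)/2$, and when $Q\le\varepsilon$ the sum tested in step 4 is at most $2(H+n\sqrt{L\varepsilon})^2/B_r$.

### 4.1 Gain in simplicity

The table shows what becomes of each step of the original argument.

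| Original proof | Present proof |
|---|---|
| Coverage of $\mu$ by the boxes, by a union bound over arms and rounds | Not needed |
| Upper and lower confidence bounds on the true partial derivatives | Not needed; each box contains its own center |
| Comparison of $\alpha_i$ with the optimal frequency, above a threshold | Not needed |
| Separate tail bounds for the linear term and the remainder, combined with the coverage event | One tail bound, for $Q$ |
| Separate estimates of the tested sum for large and small derivatives | One inequality, (4), for all arms |
| Summation of the doubling budgets | Unchanged |

## 5 Algorithmic Extensions

The proof uses little about the algorithm, so it yields three further statements with almost no extra work.

### 5.1 Two-batch variant

Since coverage is never used, the boxes can be shrunk to points. The required budget can then be computed after the first round.

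> **Algorithm 2.** Set $m=32Lnt/\varepsilon$.
>
> 1. Pull each arm $\lceil m\rceil$ times. Let $\hat\mu^{(1)}$ be the sample means and $a=\nabla f(\hat\mu^{(1)})$.
> 2. Pull each arm $i$ a further $T_i=\lceil m+16t|a_i|\,\|a\|_1/\varepsilon^2\rceil$ times. Let $\tilde\mu$ be the means of these new samples, and return $f(\tilde\mu)$.

**Corollary 1.** *With probability at least $1-\delta$, Algorithm 2 satisfies $|f(\tilde\mu)-f(\mu)|\le\varepsilon$ and*

$$N\le\left(\frac{32H^2}{\varepsilon^2}+\frac{96n^2L}{\varepsilon}\right)\log(6/\delta)+2n.$$

### 5.2 Expected sample complexity

Theorem 1 leaves the cost uncontrolled on an event of probability $\delta$. The variable $Q$ controls it there as well.

**Corollary 2.** *Algorithm 1 stops almost surely, and $\mathbb E N\le 2N^*$.*

### 5.3 Sub-Gaussian noise

Baharav et al. (2022) remark that their results extend to sub-Gaussian noise. In our proof this extension does not affect the constants.

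**Corollary 3.** *Theorem 1 and Corollaries 1 and 2 hold as stated if the noise variables $Z$ are independent and satisfy $\mathbb E e^{\lambda Z}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.*

## 6 Conclusions and Future Work

We derived both guarantees of Theorem 1 from the single event $Q\le\varepsilon$. The argument also shows that neither the confidence boxes nor the repeated rounds are needed to attain the rate.

We have not treated the thresholding and unknown-variance algorithms of Baharav et al. (2022). In those settings the required accuracy or the noise level must itself be learned, and it would be interesting to find an analogue of $Q$ for them.

## Appendix A: Proof of Theorem 1

We show that $\mathbb P(Q>\varepsilon)\le\delta$, and that $Q\le\varepsilon$ implies both guarantees.

### A.1 Bounding the sum of squares

**Lemma 1.** *Let $X_1,X_2,\dots$ be arbitrarily dependent random variables. Suppose that the law of $X_j$ is a mixture of centered normal laws with variances in $[0,v_j]$, where $v_j>0$ and $V=\sum_jv_j<\infty$. Then $\mathbb P(\sum_jX_j^2>x)\le\sqrt2\,e^{-x/(4V)}$ for all $x>0$.*

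*Proof.* A standard normal $G$ has $\mathbb Ee^{G^2/4}=\sqrt2$, so $\mathbb Ee^{X_j^2/(4v_j)}\le\sqrt2$. By convexity of the exponential,

$$\mathbb E\exp\Big(\frac{\sum_jX_j^2}{4V}\Big)\le\sum_j\frac{v_j}{V}\,\mathbb E\exp\Big(\frac{X_j^2}{4v_j}\Big)\le\sqrt2 .$$

Markov's inequality gives the claim. ∎

Draw the exploration samples of all rounds in advance, so that $\hat\mu^{(r)}$ is defined for every $r$. These samples determine $R$, $a$ and the final counts $T_i$. Conditionally on them, the $z_i$ are independent $\mathcal N(0,1/T_i)$ variables. If $R=\infty$, we set $a=z=0$.

Put $v=\varepsilon/(16t)$, so that $Ln^2/B_0\le v$. By (1), $Q$ is the sum of the squares of the following centered variables.

- The variable $a^\top z/\sqrt\varepsilon$ is conditionally normal with variance $\varepsilon^{-1}\sum_ia_i^2/T_i$. This is at most $v$ by the test in step 4, since a box contains its center and so $|a_i|\le u_i$.
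- For $i\in[n]$, the variable $\sqrt{2L}\,z_i$ is conditionally normal with variance $2L/T_i\le 2Ln/B_1\le v/n$.
- For $i\in[n]$ and $r\ge1$, the variable $\sqrt L\,(\hat\mu_i^{(r)}-\mu_i)$ is normal with variance $L/m_r\le Ln/B_r\le 2^{-r}v/n$.

These bounds add up to $3v$. Lemma 1 gives

$$\mathbb P(Q>\varepsilon)\le\sqrt2\,e^{-4t/3}\le\delta .$$

### A.2 The output is accurate

Suppose that the algorithm stops. We have $f(\tilde\mu)-f(\mu)=\int_0^1\nabla f(\mu+sz)^\top z\,ds$, and $\|\nabla f(\mu+sz)-a\|_2\le L\|\hat\mu^{(R)}-\mu\|_2+Ls\|z\|_2$. Using $xy\le(x^2+y^2)/2$ twice,

$$
\begin{aligned}
|f(\tilde\mu)-f(\mu)|
&\le|a^\top z|+L\|\hat\mu^{(R)}-\mu\|_2\|z\|_2+\frac L2\|z\|_2^2\\
&\le\frac\varepsilon2+\frac{(a^\top z)^2}{2\varepsilon}+\frac L2\|\hat\mu^{(R)}-\mu\|_2^2+L\|z\|_2^2
\;\le\;\frac{\varepsilon+Q}{2}.
\end{aligned}
$$

This is at most $\varepsilon$ when $Q\le\varepsilon$.

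### A.3 Counting the pulls

Suppose that $Q\le\varepsilon$, put $M=H+n\sqrt{L\varepsilon}$, and fix a round $r$. By (1), $L\|\hat\mu^{(r)}-\mu\|_2\le\sqrt{L\varepsilon}$, so

$$\sum_j\ell_j\le\|\nabla f(\hat\mu^{(r)})\|_1\le M. \tag{2}$$

The box has diameter $2\sqrt n\,C_r$, and $m_r\ge B_r/n$. Hence

$$(u_i-\ell_i)^2\le4nL^2C_r^2\le\frac{8L\varepsilon}{17\cdot2^r}\cdot\frac{\log(12nr^2/\delta)}{\log(12n/\delta)}\le L\varepsilon, \tag{3}$$

because the ratio of logarithms is at most $1+\log r\le2^r$. Now (2) gives $\ell_i\le M\alpha_i$, and (3) gives $u_i-\ell_i\le M/n$. Adding these,

$$u_i\le M\Big(\alpha_i+\frac1n\Big),\qquad\text{and so}\qquad\sum_i\frac{u_i^2}{T_i}\le\frac{M^2}{B_r}\sum_i\Big(\alpha_i+\frac1n\Big)=\frac{2M^2}{B_r}. \tag{4}$$

The test is therefore passed whenever $B_r\ge32M^2t/\varepsilon^2$. Thus $R<\infty$ and $B_R\le\max\{2B_0,\,64M^2t/\varepsilon^2\}$.

Round $r$ takes at most $B_r+n$ pulls, and the final batch takes at most $2B_R+n$. Since $(R+1)n\le 2^RB_0=B_R$,

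$$N\le4B_R+(R+1)n\le5B_R\le\max\Big\{10B_0,\ \frac{320M^2t}{\varepsilon^2}\Big\}. \tag{5}$$

As $M^2\le2H^2+2n^2L\varepsilon$, this is at most $N^*$, which proves Theorem 1. ∎

## Appendix B: Proofs of the extensions

*Proof of Corollary 1.* Set $R=1$ and keep only the term $r=1$ of the series in (1). The choice of $T_i$ gives $\sum_ia_i^2/T_i\le\varepsilon^2/(16t)$, and the choice of $m$ gives $2L/m=v/n$. The three variance bounds of A.1 therefore hold, and $\mathbb P(Q>\varepsilon)\le\delta$. When $Q\le\varepsilon$, the output is accurate by A.2, and $\|a\|_1\le M$ as in (2). Hence

$$N\le2nm+2n+\frac{16tM^2}{\varepsilon^2}\le\frac{32H^2t}{\varepsilon^2}+\frac{96n^2Lt}{\varepsilon}+2n.\qquad∎$$

*Proof of Corollary 2.* The variance bounds of A.1 give $\mathbb EQ\le3v\le\varepsilon$, so $Q$ is finite almost surely. Whenever $Q$ is finite, (2)–(5) hold with $M=H+n\sqrt{L(\varepsilon+Q)}$. The algorithm then stops with $N\le(1+Q/\varepsilon)N^*$. Taking expectations gives the claim. ∎

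*Proof of Corollary 3.* Normality was used only to obtain $\mathbb Ee^{X_j^2/(4v_j)}\le\sqrt2$ and $\mathbb EX_j^2\le v_j$ for the variables listed in A.1. Each of them is a weighted sum of independent noise variables, conditionally on the exploration samples in the first two cases, and the squared weights sum to at most $v_j$. Thus $\mathbb Ee^{\lambda X_j}\le e^{\lambda^2v_j/2}$ for all $\lambda$, which implies $\mathbb EX_j^2\le v_j$. For the exponential bound we introduce an independent standard normal $G$, as in Hsu et al. (2012):

$$\mathbb Ee^{X_j^2/(4v_j)}=\mathbb Ee^{GX_j/\sqrt{2v_j}}\le\mathbb Ee^{G^2/4}=\sqrt2.\qquad∎$$
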